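\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Exact bounds and joint identification of homophily and \\ preferential recruitment in respondent-driven sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In respondent-driven sampling (RDS), a recruit may resemble the recruiter because the network is homophilous or because recruitment is preferential. Crawford, Aronow, Zeng and Li gave sufficient conditions under which neither effect is point identified, and searched for the bounds by simulated annealing, with a guarantee only in the limit. We give necessary and sufficient conditions for point identification, a formula for the sharp bounds on preferential recruitment, and an exact polynomial-time algorithm for the sharp bounds on homophily. We then study the set of jointly attainable values, which can exclude hypotheses that the separate bounds allow. For samples with bounded mean squared degree, in which neither trait is rare and a fixed fraction of subjects are recruits, we approximate this entire set to any fixed accuracy in polynomial time. Unless $\mathrm P=\mathrm{NP}$, the running time cannot also be polynomial in the reciprocal of the error, even with one seed and two coupons. Finally, the published counts from a study of injection drug users in Hartford, CT imply that the sharp homophily intervals for crack use and homelessness are at least 1.7 times as long as those reported.
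\\[1em]
\textbf{Keywords:} approximation scheme, hidden population, matching, network sampling, partial identification
\end{abstract}

\section{Introduction}

Public health researchers often want to know whether infection or risk behavior clusters in the social network of a hidden population. Much of their evidence comes from respondent-driven sampling (RDS), in which participants use coupons to bring their acquaintances into a study \citep{Heckathorn}. An RDS study records who recruited whom and how many acquaintances each participant has. The remaining ties are not seen. Similarity along recruitment chains may therefore reflect \emph{homophily}, a property of the network, or \emph{preferential recruitment}, a property of the choices that recruiters make \citep{TomasGile}. Methods that adjust for these effects use a network model \citep{Fellows}, a recruitment model, or additional reports about contacts \citep{BeaudryGile,Reinoso}.

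\citet{CAZL} asked what can be learned without such help. They defined parameters $h$ and $p$ for the two effects and, following \citet{Manski}, bounded each over all networks compatible with the data. They proved that $h$ is not point identified if two subjects with different traits have unobserved ties, and that $p$ is not point identified if some recruiter has one. To find the bounds, or the maximum of another function of $(h,p)$, they proposed simulated annealing. A finite run gives an interval inside the sharp one, so the result need not contain the true value. They summarized joint information by the product of the two intervals. We know of no later work that computes these bounds with a finite-time guarantee or determines the jointly attainable values.

Related problems have been studied on a known vertex set. \citet{ACZ} maximize a linear variance estimator over compatible graphs by integer programming, and \citet{Cinelli} bound the assortativity of a binary trait given the degrees. Closest to our treatment of $h$ is the work of \citet{Erdos}. They find the extreme numbers of edges across a vertex bipartition by weighted matching, and reach intermediate values by exchanging edges. In RDS, the number and traits of the unsampled vertices are also unknown, and $p$ depends nonlinearly on when each neighbor enters the study.

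We strengthen the results of \citet{CAZL} in three ways. First, we say exactly when each parameter is point identified (Propositions \ref{prop:p} and \ref{prop:hid}). Second, we compute both sharp intervals exactly, with no restriction on degrees (Propositions \ref{prop:p} and \ref{prop:hexact}). Third, and this is our main result, we give an approximation scheme for the joint identified set, together with a hardness result that limits any improvement (Propositions \ref{prop:scheme} and \ref{prop:hard}). We end by revisiting their analysis of the Hartford data.

\section{Preliminaries}

\subsection{Basic assumptions}

We work in the model of \citet{CAZL}, which builds on \citet{Crawford}.
\begin{assumption}
The population network is a simple undirected graph, and each vertex $i$ has a trait $Z_i\in\{0,1\}$. Every subject other than a seed is recruited by a neighbor who entered earlier. Nobody enters twice.
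\end{assumption}
\noindent Number the subjects $1,\dots,n$ in order of entry. Let $n_z$ of them have trait $z$, and let $e$ be the number of recruitments. We exclude trivial samples.
\begin{assumption}\label{assump:nontrivial}
We have $n\ge3$, $e\ge1$, and $n_0,n_1\ge1$.
\end{assumption}

\subsection{The structure of RDS data}

The data consist of the recruitment forest $G_R$, the order of entry, and the trait $Z_i$ and degree $d_i$ of each subject. If $i$ has degree $d_i^r$ in $G_R$, then $i$ owns $b_i=d_i-d_i^r$ pendant edges, which we call \emph{stubs}. Let $B=\sum_i b_i$, and let $B_z$ be the number of stubs owned by subjects with trait $z$. A pair of vertices is \emph{concordant} if their traits agree, and \emph{discordant} otherwise. Let $s_R$ be the number of concordant recruitments.

\begin{defn}[Completion]
A completion is a simple graph on the subjects and a set $U$ of unsampled vertices, together with traits on $U$. It contains $G_R$, gives subject $i$ degree $d_i$, has no edge within $U$, and leaves no vertex of $U$ isolated.
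\end{defn}
\noindent Completions are the compatible augmented subgraphs of \citet{CAZL}. We write $u=(u_0,u_1)$ for the numbers of unsampled vertices with each trait. Edges outside $G_R$ are \emph{hidden}.

\section{Definitions and inferential targets}

\subsection{Homophily}

Consider the unordered pairs of vertices that contain a subject. The number of these pairs, and the number that are concordant, are
\[
N=\binom n2+n(u_0+u_1),\qquad Q=\binom{n_0}2+\binom{n_1}2+n_0u_0+n_1u_1 .
\]
\begin{defn}[Homophily]
The parameter $h$ is the correlation between adjacency and concordance over these pairs. If the completion has $m$ edges, of which $s$ are concordant, then
\begin{equation}\label{eq:h}
h=\varphi(s,m,u):=\frac{Ns-mQ}{\sqrt{m(N-m)\,Q(N-Q)}} .
\end{equation}
\end{defn}
\noindent Each pair is counted once, in agreement with the normalizing constant of \citet{CAZL}. By Assumption \ref{assump:nontrivial}, the denominator vanishes only if $m=N$. Statements about $h$ ignore such completions. A completion with no hidden edge between subjects always has $m<N$.

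\subsection{Preferential recruitment}

For a recruit $j$ with recruiter $r_j$, let $S_j$ be the set of neighbors of $r_j$ who have not entered before $j$. These are the \emph{susceptible} neighbors. They include $j$ and all unsampled neighbors of $r_j$.
\begin{defn}[Preferential recruitment]
The parameter $p$ is
\begin{equation}\label{eq:p}
p=\frac{s_R-W}{e},\qquad W=\sum_{i=1}^n W_i,\qquad W_i=\sum_{j:\,r_j=i}\frac{|\{k\in S_j:Z_k=Z_i\}|}{|S_j|}.
\end{equation}
\end{defn}

\section{Identification}

\begin{defn}[Identified sets]
The joint identified set $\mathcal J$ consists of the values of $(h,p)$ over all completions. The identification regions $I_h$ and $I_p$ are the smallest intervals containing all values of $h$ and of $p$. A parameter is point identified if its region is a single point.
\end{defn}

The region for $p$ has a closed form. For a recruit $j$, let $k_j$ count the recruits of $r_j$ numbered $j$ or higher, and let $y_j$ count those among them who share the trait of $r_j$.
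\begin{prop}\label{prop:p}
With sums over recruits,
\[
I_p=\left[\frac1e\Big(s_R-\sum_j\frac{y_j+b_{r_j}}{k_j+b_{r_j}}\Big),\ \frac1e\Big(s_R-\sum_j\frac{y_j}{k_j+b_{r_j}}\Big)\right].
\]
The length of $I_p$ does not depend on the traits. It is zero if and only if no subject who recruited someone has a stub.
\end{prop}
\noindent For $h$, any two stubs prevent point identification, wherever they lie.
\begin{prop}\label{prop:hid}
The parameter $h$ is point identified if and only if either $B=0$, or $B=1$ and the two completions give the same value in \eqref{eq:h}.
\end{prop}
\noindent Both proofs are in Appendix 1. The case $B=1$ cannot be dropped. Take $n_0=1$, $n_1=6$, $e=5$ and $s_R=4$, with one stub at a subject of trait 1. Then $N=28$ and $m=6$, and $(s,Q)$ is $(5,21)$ or $(4,16)$. Both choices give $h=1/\sqrt{99}$.

The rectangle $I_h\times I_p$ can lose information that matters. Consider a single chain of even length $n\ge8$, whose first half has trait 0 and whose second half has trait 1. Give two stubs to each subject except the last. Proposition \ref{prop:p} gives $I_p=[-2/(3e),\,2(e-1)/(3e)]$. Every completion has $1/3<Q/N<1/2$, while $s/m$ can be below $1/3$ or above $1/2$. The origin is thus interior to the rectangle.

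Now suppose that $h\le0$. Then $m-s>s\ge e-1$, so at least $e-1$ hidden edges are discordant. Each hidden edge supplies a susceptible neighbor to its earlier (or only) sampled endpoint, and $|S_j|\le3$. Treating the one discordant recruitment separately gives $p\ge1/3-2/e>0$. These data rule out $h=p=0$, although neither interval shows it.

\section{Deterministic optimization for $h$ and $p$}

\subsection{Extrema of $h$}

\begin{prop}\label{prop:hexact}
The endpoints of $I_h$, and completions that attain them, can be computed exactly in time polynomial in $n+B$.
\end{prop}

The algorithm solves $O((B+1)^3)$ weighted matching problems. For sparse data, a much cheaper calculation brackets each endpoint. Write $t_+=\max(t,0)$, and for $u_0+u_1\le B$ put
\begin{align*}
x(u)&=(u_0-B_0)_++(u_1-B_1)_+, & h^+(u)&=\varphi\big(s_R+B-x(u),\,e+B,\,u\big),\\
y(u)&=(u_0-B_1)_++(u_1-B_0)_+, & h^-(u)&=\varphi\big(s_R+y(u),\,e+B,\,u\big).
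\end{align*}
\begin{prop}\label{prop:bracket}
Let $b$ be an integer with $\max_i b_i\le b\le B/2$.
\begin{enumerate}
\item[(a)] If $u_0,u_1\ge b$ and $u_0+u_1\le B$, then $h^+(u)$ and $h^-(u)$ are attained by completions. In particular, the length of $I_h$ satisfies
\begin{equation}\label{eq:width}
|I_h|\ge\frac{2(B-2b)}{\sqrt{(e+B)\big(\binom n2+2nb-e-B\big)}} .
\end{equation}
\item[(b)] If $e+B\le\min\{n_0n_1,\binom{n_0}2+\binom{n_1}2\}$, then every completion with counts $u$ satisfies $h^-(u)\le h\le h^+(u)$.
\end{enumerate}
\end{prop}
\noindent Under these conditions, the upper endpoint of $I_h$ lies between the maximum of $h^+$ over $u_0,u_1\ge b$ and its maximum over all $u$. The same holds for the lower endpoint and the minima of $h^-$. Appendix 1 contains the proofs.

\subsection{The joint identified set}

\begin{defn}[Regular data]
For $\kappa\ge2$, the data are $\kappa$-regular if $\sum_i d_i^2\le\kappa n$ and $n_0,n_1,e\ge n/\kappa$.
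\end{defn}
\noindent This is a condition on observed quantities only. For regular data $h=O(n^{-1/2})$, by \eqref{eq:scaled} below. By \eqref{eq:width}, this is also the order of $|I_h|$ when $B$ is of order $n$. We therefore measure error in $\sqrt n\,h$.

\begin{prop}\label{prop:scheme}
There is a deterministic algorithm that, given $\kappa$-regular data and $\varepsilon>0$, returns a list of completions with the following property. For every $(h,p)\in\mathcal J$, some listed completion has values $(h',p')$ with
\[
\sqrt n\,|h-h'|\le\varepsilon\qquad\text{and}\qquad|p-p'|\le\varepsilon .
\]
The running time is at most $C(\kappa,\varepsilon)\,n^{c}$, where $c$ is an absolute constant.
\end{prop}
\noindent Every listed point belongs to $\mathcal J$, so the list approximates $\mathcal J$ in Hausdorff distance. It also maximizes every Lipschitz function of $(\sqrt n\,h,p)$ to within $O(\varepsilon)$. For such objectives, this replaces the limiting guarantee in Proposition 6 of \citet{CAZL} by a polynomial time bound. The algorithm and its proof occupy Appendix 2.

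Unlike the marginal problems, the joint problem is hard to solve exactly.
\begin{prop}\label{prop:hard}
Consider $10$-regular data with one seed and at most two recruits per subject. It is NP-hard to compute the least value of $p$ compatible with a given attainable value of $h$. Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves the conclusion of Proposition \ref{prop:scheme} on these data in time polynomial in $n$ and $1/\varepsilon$.
\end{prop}
\noindent The proof is in Appendix 1.

\section{Application: the Hartford study revisited}

\citet[Section 6]{CAZL} describe a sample of $n=527$ injection drug users with six seeds and maximum degree 26. They report 1180 edges between subjects and 2127 edges to unsampled people. The degrees thus sum to 4487, which agrees with the reported mean of 8.5. We obtain $e=521$ and $B=4487-2\cdot521=3445$. With $b=26$, inequality \eqref{eq:width} gives
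\[
|I_h|\ge\frac{6786}{\sqrt{3966\cdot162039}}>0.267
\]
for every binary trait that takes both values in the sample.

The intervals in their Table 2 are $(-0.0841,0.0701)$ for crack use and $(-0.0823,0.0729)$ for homelessness. Both are shorter than $0.156$. Given the published counts, they cannot be the sharp intervals, and each omits values of $h$ attained by compatible networks. This remains true if pairs of subjects are counted twice in the correlation. The same two completions then differ by at least $6786/\sqrt{4487\cdot300119}>0.184$.

The reported intervals for $p$ have length $0.725$ for both traits, and Proposition \ref{prop:p} explains why these lengths agree. We omit gender because it was recorded with a third category. Exact endpoints would require the individual records, which we have not used.

\section{Discussion}

The sharp intervals for homophily and preferential recruitment can be computed without stochastic search. The Hartford calculation shows that this matters, since a search that stops short overstates what the data reveal. Propositions \ref{prop:p} and \ref{prop:bracket} need only arithmetic and are suited to routine use.

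The joint set carries more information than the two intervals and is harder to compute. Proposition \ref{prop:scheme} is a statement about complexity: its constant $C(\kappa,\varepsilon)$ is far too large for practical use. We have not determined whether the scheme extends to all degree sequences, or whether the exact joint problem becomes tractable when the maximum degree is fixed. Like the original analysis, ours takes the reported degrees as correct.

\section*{Appendix 1: Proofs}

A \emph{wiring} pairs some of the stubs and gives every other stub a label in $\{0,1\}$. The pairs must form a simple graph on the subjects that shares no edge with $G_R$. A stub labeled $z$ stands for an edge to an unsampled vertex of trait $z$. Let $o_{iz}$ count the stubs of $i$ labeled $z$, and let $O_z=\sum_i o_{iz}$. A wiring determines $s$, $W$ and
\[
m=e+(B+O_0+O_1)/2 .
\]

\begin{lemma}\label{lem:realize}
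A wiring comes from a completion with counts $u$ if and only if $\max_i o_{iz}\le u_z\le O_z$ for $z=0,1$.
\end{lemma}
\begin{proof}
Necessity holds because there are no parallel edges and no isolated unsampled vertices. Conversely, list the stubs labeled $z$ owner by owner, and deal them cyclically to $u_z$ new vertices. Each vertex receives a stub, and none receives two from one owner.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:p}]
The set $S_j$ contains $k_j$ recruits of $r_j$ and at most $b_{r_j}$ other vertices. Its concordant fraction is therefore at least $y_j/(k_j+b_{r_j})$, and its discordant fraction is at least $(k_j-y_j)/(k_j+b_{r_j})$. Attach every stub to its own unsampled vertex. If all these edges are discordant, the first bound is attained for every $j$. If all are concordant, the second is attained for every $j$. The length of the resulting interval is $e^{-1}\sum_j b_{r_j}/(k_j+b_{r_j})$.
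\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hid}]
There is one completion when $B=0$, and there are two when $B=1$. Let $B\ge2$, and attach every stub to its own unsampled vertex. This fixes $m=e+B$ and $N=\binom n2+nB$. Choose two stubs.

If their owners have different traits, we use the exchange of \citet{CAZL}. Make both edges concordant, and then swap the traits of their unsampled ends. This keeps $Q$ fixed and lowers $s$ by two, so $h$ changes.

Otherwise the owners, who may coincide, have the same trait, say 1. Put $\delta=n_1-n_0$. Give trait 1 to $x\in\{0,1,2\}$ of the two unsampled ends, keeping all other traits fixed. Then $s=s_0+x$ and $Q=Q_0+\delta x$ for constants $s_0,Q_0$. Suppose that $h$ is the same for all three values of $x$. For some constant $c$,
\[
(Ns-mQ)^2=c^2Q(N-Q)
\]
holds at three points, and hence as an identity between polynomials of degree at most two. The coefficients of $x^2$ give $(N-m\delta)^2=-c^2\delta^2$. So $N=m\delta$, $\delta>0$ and $c=0$. It follows that $Q=s\delta$, and thus $\delta$ divides both $N$ and $N-Q$.

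Since $2N=n(n-1+2B)>nm$, we have $\delta>n/2=n_0+\delta/2$, that is, $\delta>2n_0$. Modulo $\delta$ we have $n_1\equiv n_0$, so
\[
N-Q=n_0n_1+n_1u_0+n_0u_1\equiv n_0^2+n_0B,\qquad 2N\equiv4(n_0^2+n_0B)-2n_0 .
\]
Hence $\delta$ divides $2n_0$. This contradicts $0<2n_0<\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hexact}]
We use the following consequence of \citet{Tutte} and \citet{Edmonds}. Given a multigraph with integer edge weights and prescribed vertex degrees, one can find in polynomial time a spanning subgraph with those degrees and maximum (or minimum) weight, or decide that none exists.

Fix nonnegative integers $u_0,u_1,O$ with $u_0+u_1\le O\le B$, and consider completions with counts $u$ and $O_0+O_1=O$. They share $N$, $Q$ and $m$. Skip the triple if $m=N$. Otherwise $h$ is increasing in $s$, so it suffices to optimize $s$.

Form a multigraph on the subjects and three extra vertices $v_0,v_1,v_*$. Join each two subjects not adjacent in $G_R$ by one edge. Join each subject to $v_z$ by $u_z$ parallel edges, and join $v_*$ to each $v_z$ by $O$ parallel edges. Prescribe degree $b_i$ at $i$, degree $O-u_{1-z}$ at $v_z$, and degree $O-u_0-u_1$ at $v_*$. Regard $v_z$ as having trait $z$. Give weight one to concordant edges that meet a subject, and weight zero to the rest.

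In a subgraph with these degrees, read an edge from $i$ to $v_z$ as a stub labeled $z$. The multiplicities give $o_{iz}\le u_z$. The degrees of the extra vertices give $O_0+O_1=O$ and $O_{1-z}\le O-u_z$, that is, $O_z\ge u_z$. Conversely, any wiring with these properties gives such a subgraph, after the degrees of $v_0$ and $v_1$ are filled with edges to $v_*$. The weight is $s-s_R$.

By Lemma \ref{lem:realize}, we have found the extreme values of $h$ for this triple, with completions that attain them. Now compare all triples. The comparison is exact because $h^2$ is rational and the sign of $h$ is known.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bracket}]
(a) Label each stub with its owner's trait. At most one $z$ has $u_z>B_z$, and in that case we change $u_z-B_z$ of the other labels to $z$. Lemma \ref{lem:realize} gives a completion with value $h^+(u)$. Starting from the opposite labels gives $h^-(u)$. At $u=(b,b)$ we have $x(u),y(u)\le b$. Subtracting the two values and using $Q(N-Q)\le N^2/4$ gives \eqref{eq:width}.

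(b) Write $t=m-s$ and $D=N-Q$, and regard $h$ as a function of $(s,t)$ for fixed $u$. Differentiation shows that $\partial h/\partial s$ has the sign of $(D-t)m+t(N-m)$, and that $-\partial h/\partial t$ has the sign of $(Q-s)m+s(N-m)$. So $h$ is nondecreasing in $s$ and nonincreasing in $t$ on the convex region $0\le s\le Q$, $0\le t\le D$, $0<s+t<N$. By hypothesis, this region contains the points defining $h^\pm(u)$.

At least $u_z$ edges reach unsampled vertices of trait $z$. At most $B_z$ of them are concordant, and at most $B_{1-z}$ are discordant. Thus at least $x(u)$ hidden edges are discordant and at least $y(u)$ are concordant. There are at most $B$ hidden edges, so monotonicity gives both inequalities.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
We reduce from the following problem, which is NP-complete even with numbers written in unary \citep{Hulett}. Given positive integers $a_1<\dots<a_{3q}$ with sum $qa$, can they be split into $q$ triples of sum $a$? We may assume that $q\ge2$ and $a_{3q}\le a$.

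The core of the reduction is a form of scheduling with due dates and deadlines, whose unary NP-hardness is due to \citet{Yuan}. We need jobs of nearly equal size, so we give the full argument.

\medskip\noindent\emph{Construction.} Put $\gamma=4q^2a$, $\omega=3\gamma q+(\gamma+q)a$ and $\beta=1000q^2\omega$. For each row $l\le q$ and column $r\le3q$, create a \emph{chooser} of trait 0 with
\[
b_{lr}=\beta+\gamma l-(\gamma+l)a_r
\]
stubs. Each chooser recruits two subjects of trait 0 who have no stubs. Also create $\sum_{l,r}b_{lr}$ \emph{slots}. These are subjects of trait 1 with one stub and no recruits. Divide them into groups $H_1,\dots,H_q,K_1,\dots,K_{3q}$, where
\[
|H_l|=3\beta+3\gamma l-(\gamma+l)a,\qquad |K_r|=\sum_l b_{lr}-\beta-\omega\quad(r\ge2),
\]
and $K_1$ holds the rest. Each $b_{lr}$ is within $\omega$ of $\beta$, and each $|H_l|$ is within $\omega$ of $3\beta$. All group sizes are positive; in particular $|K_1|\ge(q-1)(\beta+\omega)$.

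The choosers enter first, followed by the groups in the order listed. The first recruit of chooser $(l,r)$ enters between $H_l$ and the next group. Its second recruit enters after $K_r$ and before any later group. A chain of subjects of trait 0 without stubs, starting at the seed, supplies the remaining recruitments. One member of the chain enters just before each chooser or slot and recruits it.

So far there are $O(B)$ subjects. Extend the chain by subjects without stubs until $n=CB^2$, where $C$ is a large even absolute constant. Choose their traits so that $n_0=n_1$ and
\[
g^*:=2s_R-e-B/2\in\{2,3\}.
\]
This prescribes the numbers of zeros, ones and trait changes in the extension, each as $n/2+O(B)$. The choice is possible because a binary string with $x$ zeros, $y$ ones and a given first symbol can have any number of changes from $1$ to $2\min(x,y)-1$. The data have polynomial size. They are $10$-regular, since $\sum_i d_i^2\le9n+B^2$.

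\medskip\noindent\emph{Fixing $h$.} Call a completion \emph{proper} if every hidden edge joins a chooser to a slot. Proper completions exist and share one value $h^*$. We claim that every other completion satisfies
\begin{equation}\label{eq:gap}
\sqrt n\,|h-h^*|\ge n^{-2}.
\end{equation}
Put $g=2s-m$ and $w=n-1+2|U|$. A completion is proper exactly when $U=\emptyset$ and $g=g^*$. Since $N=nw/2$ and $Q=n(w-1)/4$,
\[
h=\frac{gw+m}{\sqrt{m(nw/2-m)(w^2-1)}} .
\]
Here $m,w=n+O(B)$ and $g=O(B)$, so $n^{3/2}h/\sqrt2=g+1+O(1/C)$. This proves \eqref{eq:gap} when $g\ne g^*$. When $g=g^*$, throughout this range of $m$ and $w$ we have
\[
n\frac{\partial\log h}{\partial m}=\frac1{g+1}-\frac12+O(1/C)<0,\qquad
n\frac{\partial\log h}{\partial w}=\frac g{g+1}-\frac32+O(1/C)<-\frac12 .
\]
If $U\ne\emptyset$, then $m$ is at least its proper value and $w$ exceeds its proper value by at least two. Hence $\log h\le\log h^*-1/n$, and $h^*-h\ge h^*/(2n)\ge n^{-5/2}$. This proves the claim.

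In a proper completion, let $\delta_1$ and $\delta_2$ count the slots adjacent to a chooser that enter after its first and second recruit, respectively. Then $W$ is a known constant plus
\[
F=\sum_{\text{choosers}}\Big(\frac2{2+\delta_1}+\frac1{1+\delta_2}\Big).
\]
Put $F^*=3q^2+3q$.

\medskip\noindent\emph{A partition gives $F\ge F^*$.} If $a_r$ lies in the $l$th triple, attach all stubs of chooser $(l,r)$ to $H_l$. This fills each $H_l$ exactly. For $r\ge2$, the other choosers in column $r$ have at least $|K_r|$ stubs. Use them to fill $K_r$, and attach all remaining stubs to $K_1$. Every chooser has $\delta_2=0$, and $3q$ choosers have $\delta_1=0$.

\medskip\noindent\emph{A proper completion with $F\ge F^*-1/4$ gives a partition.} Let $\mathcal F$ be the set of choosers with $\delta_1=0$. For every $k\le q$,
\begin{equation}\label{eq:rows}
\sum_{(l,r)\in\mathcal F,\ l\le k}b_{lr}\le\sum_{l\le k}|H_l| .
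\end{equation}
By the choice of $\beta$, at most $3k$ members of $\mathcal F$ lie in the first $k$ rows. In particular $|\mathcal F|\le3q$. For a chooser outside $\mathcal F$, put $x=b_{lr}-\delta_1$. As $\delta_1\ge1$,
\[
\frac2{2+\delta_1}=\frac1{2+b_{lr}}\Big(2+\frac{2x}{2+\delta_1}\Big)\le\frac{2+2x/3}{\beta-\omega}.
\]
These numbers $x$ count slots in the groups $H_l$, so their sum is at most $(3q-|\mathcal F|)(\beta-\omega)+4q\omega$. The first terms of $F$ therefore sum to at most
\[
3q-\frac{3q-|\mathcal F|}3+\frac{6q^2+3q\omega}{\beta-\omega}\le3q-\frac{3q-|\mathcal F|}3+\frac1{100}.
\]
Each of the $3q^2$ second terms equals $1$ if $\delta_2=0$, and is at most $1/2$ otherwise. Thus $F\ge F^*-1/4$ forces $|\mathcal F|=3q$ and $\delta_2=0$ for every chooser.

For $k\ge1$, the groups $K_r$ with $r>k$ can now be filled only by choosers outside $\mathcal F$ in columns $r>k$. So the members of $\mathcal F$ in these columns have at most $(3q-k)(\beta+\omega)$ stubs, and they number at most $3q-k$. The row and column counts show that the integers
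\[
X=\sum_{\mathcal F}l-3\sum_{l=1}^q l,\qquad Y=qa-\sum_{\mathcal F}a_r
\]
are nonnegative. Moreover, $X=0$ only if each row has three members of $\mathcal F$. Since the $a_r$ increase strictly, $Y=0$ only if each column has one. Inequality \eqref{eq:rows} with $k=q$ gives $\gamma(X+Y)\le\sum_{\mathcal F}la_r\le3q^2a<\gamma$. Hence $X=Y=0$, and $\mathcal F$ splits the integers into triples.

Let $A_l$ be the sum of the triple in row $l$. By \eqref{eq:rows}, $P_k:=\sum_{l\le k}(\gamma+l)(A_l-a)\ge0$. Summation by parts gives
\[
0=\sum_l(A_l-a)=\frac{P_q}{\gamma+q}+\sum_{k<q}P_k\Big(\frac1{\gamma+k}-\frac1{\gamma+k+1}\Big).
\]
So every $P_k$ is zero, and every $A_l$ equals $a$.

\medskip\noindent\emph{Conclusion.} The least value of $p$ at $h=h^*$ determines the largest value of $F$, and so decides the instance. Now take a list as in Proposition \ref{prop:scheme} with $\varepsilon=n^{-3}$. By \eqref{eq:gap} and $e\varepsilon<1/4$, it contains a proper completion with $F\ge F^*-1/4$ if and only if a partition exists.
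\end{proof}

\section*{Appendix 2: Approximating the joint identified set}

We prove Proposition \ref{prop:scheme}. Edges between subjects who enter at nearby times are handled by enumeration. Edges between distant subjects are chosen by a linear program and then reconnected in a direction that cannot worsen $W$. This gives nearly extreme values of $W$ for given edge counts, and interpolation supplies the values in between.

The choice of scale by averaging is in the spirit of \citet{Baker}. Programs over local network structures appear in a different identification problem in \citet{dePaula}. The rounding step is the argument of \citet{BeckFiala}, in the following form.

\begin{lemma}\label{lem:round}
Suppose we are given finitely many finite sets of rational vectors of $\ell_1$ norm at most $R$, and a rational convex combination of each set. In polynomial time we can choose one vector from each set so that their sum is within $2R$, in every coordinate, of the sum of the convex combinations.
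\end{lemma}
\begin{proof}
Freeze all weights equal to 0 or 1, and suppose that $f>0$ weights remain. A set with an unfrozen weight has at least two, so there are at most $f/2$ such sets. Call a coordinate \emph{active} if its absolute values, summed over the unfrozen vectors, exceed $2R$. Fewer than $f/2$ coordinates are active.

Preserving the total weight of each set and the active coordinates of the sum imposes fewer than $f$ equations on $[0,1]^f$. Move to a vertex of this polytope. At least one more weight is then 0 or 1, and we repeat. A coordinate is unchanged while it is active, and changes by at most $2R$ in total afterward. The equations always have their original right-hand sides, so the numbers have polynomial size.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scheme}]
Assume $B>0$, since otherwise there is only one completion. Fix a small $\eta>0$, to be chosen in terms of $\kappa$ and $\varepsilon$, and put
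\[
\Delta=\lceil4\kappa^2/\eta^2\rceil,\qquad T=\lceil100\Delta^3/\eta\rceil .
\]
Regularity gives $B\le\kappa n$. If $n$ is below any threshold that depends only on $\kappa$ and $\eta$, we can list all completions. We therefore assume that $n$ is large, and in particular that $n\ge T^{2\Delta}$.

For a wiring $\sigma$, write $v(\sigma)=(O_0,O_1,s)$. Distances between vectors are in the maximum norm. If two wirings differ on at most $k\le B$ stubs, then their vectors $v$ differ by at most $k$, and at most $k$ of the terms $W_i\in[0,d_i]$ change. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stable}
\text{changing at most $k$ stubs changes $(v,W)$ by at most }\sqrt{\kappa nk}.
\end{equation}
To \emph{reset} a stub is to give it, and its partner if it has one, the label 0.

\medskip\noindent\emph{Step 1: choosing a scale.} Call subject $i$ \emph{heavy} if $d_i>\Delta$, and \emph{light} otherwise. For $t\in\{0,\dots,\Delta-1\}$, put $L=T^{2t}$. Cut $1,\dots,n$ into consecutive \emph{cells} of length $L$, \emph{blocks} of length $TL$, and \emph{sections} of length $T^2L$. The last part of each partition may be shorter. A wiring is \emph{$t$-tidy} if all stubs of heavy subjects have label 0, and every pair either lies within a cell or joins different sections.

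Take any wiring $\sigma_0$. Heavy subjects own at most $\kappa n/\Delta$ stubs; reset these. The sections at scale $t$ are the cells at scale $t+1$. So each pair joins different cells of one section for at most one $t$. For some $t$, such pairs use at most $B/\Delta$ stubs; reset these too. At most $3\kappa n/\Delta$ stubs have changed. By \eqref{eq:stable}, we obtain a $t$-tidy wiring $\sigma$ whose $(v,W)$ is within $\eta n$ of that of $\sigma_0$.

\medskip\noindent\emph{Step 2: a linear program.} Fix $t$ and an integer target $v\in[0,e+B]^3$. A \emph{plan} for a cell gives each stub of its light subjects one of four roles:
\begin{itemize}
\item a label, 0 or 1;
\item a pairing with another such stub in the cell;
\item a \emph{request}, which names a subject in a later section;
\item an \emph{offer} to a trait $z$.
\end{itemize}
The pairs must form a simple graph sharing no edge with $G_R$. Stubs of heavy subjects have label 0. A request by $i$ naming $j$ has \emph{class} $(Z_i,Z_j)$ and \emph{location} $j$. An offer by $j$ to trait $z$ has class $(z,Z_j)$ and location $j$.

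Associate a vector with each plan. Its first three coordinates are the number of labels 0, the number of labels 1, and the number of concordant labels, pairs and requests. Its fourth coordinate is the sum of $W_i$ over the light subjects of the cell. In this sum offers are ignored, and a request naming $j$ counts as a neighbor of trait $Z_j$ who is susceptible at the recruitment of subjects numbered below $j$. Finally, for every block and class there is a \emph{balance} coordinate. It counts the plan's requests of that class located in that block, minus its offers of that class located there. The contributions of heavy subjects to $(v,W)$, and the term $s_R$, are constants that we add separately.

Each stub contributes at most two to the $\ell_1$ norm outside the fourth coordinate, and $W_i\le d_i-b_i$. Every plan vector therefore has norm at most $2L\Delta$.

The linear program chooses a convex combination of plans for each cell. It requires the total balance to vanish and the first three totals to equal $v$, and it maximizes the fourth total. A $t$-tidy wiring $\sigma$ with $v(\sigma)=v$ gives a feasible solution of value $W(\sigma)$. Indeed, each pair between sections becomes a request at its earlier end and an offer at its later end, and an earlier subject is never susceptible for a later recruiter.

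There are too many plans to list, but the program has a small formulation. The \emph{outline} of a plan replaces the target of each request by its trait and the number of the owner's recruits who precede it. The number of outlines per cell is bounded in terms of $L$ and $\Delta$. An outline determines the plan vector, except for the contributions of requests to the balance, and each request can choose its target separately. We use one weight per outline, and for each of its requests we use variables that divide this weight among the possible targets. Given a solution, lay these divisions along a common interval and cut at all their endpoints. This yields a mixture of at most $L\Delta n+1$ plans per outline with the same total vector. The program can thus be solved in time $C(\kappa,\eta)n^{O(1)}$.

\medskip\noindent\emph{Step 3: rounding and reconnecting.} If the program is feasible, use Lemma \ref{lem:round} to choose one plan per cell. Each total changes by at most $4L\Delta$. Discard requests or offers until every block is balanced in every class. There are four classes and at most $2n/(TL)$ blocks, so at most $32\Delta n/T$ stubs are discarded.

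For each section and class, list the remaining requests located there in order of location, and do the same for the offers. The lists have equal length, and their $k$th entries lie in the same block. Cut both lists into consecutive \emph{batches} of $TL\Delta$ entries. A block holds at most $TL\Delta$ offers. Hence every entry of batch $g+2$ lies in a strictly later block than every entry of batch $g$, in either list.

For a concordant class, assign request batch $g$ to offer batch $g+2$. For a discordant class, assign it to offer batch $g-2$. Do this whenever both batches exist and are full, and discard the rest. Each list loses at most three batches. There are at most $2n/(T^2L)$ sections, so at most $48\Delta n/T$ more stubs are discarded.

Within each assigned pair of batches, keep pairing a request with an offer whose owner is not yet adjacent to the requester, counting recruitment edges as adjacencies. If a request remains when this is no longer possible, every remaining offer belongs to one of at most $\Delta$ neighbors of its owner. So at most $\Delta^2$ entries remain in each batch, and we discard them. There are at most $n/T$ pairs of batches.

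Give label 0 to all discarded stubs, of which there are at most $82\Delta^2n/T$. The result is a wiring $\sigma^+$.

Consider a light subject $i$ with no discarded stub. Its offers have been paired with earlier subjects, so they do not affect $W_i$. Each concordant request has moved to a later subject of the same trait as its target. This can only add concordant members to the susceptible sets. Each discordant request has moved to an earlier subject of the same trait as its target. This can only remove discordant members. Hence $W_i$ is at least its planned value.

For any other light subject, $W_i$ changes by at most $\Delta$. Each discarded stub changes $v$ by at most one. Since $4L\Delta+82\Delta^3n/T\le\eta n$, every $t$-tidy $\sigma$ with $v(\sigma)=v$ satisfies
\[
\|v(\sigma^+)-v\|\le\eta n,\qquad W(\sigma^+)\ge W(\sigma)-\eta n .
\]
Minimizing in Step 2 and reversing the two shifts gives a wiring $\sigma^-$ with
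\[
\|v(\sigma^-)-v\|\le\eta n,\qquad W(\sigma^-)\le W(\sigma)+\eta n .
\]

\medskip\noindent\emph{Step 4: interpolation.} Permute the stubs at each subject so that an edge common to $\sigma^-$ and $\sigma^+$ uses the same two stubs in both. The union of the two pairings is a graph on the stubs whose components are paths and cycles. A component with $k>\Delta$ stubs can be cut into pieces of at most $\Delta$ stubs by resetting at most $2k/\Delta$ pairs, each in the wiring that contains it. This changes at most $4B/\Delta$ stubs. By \eqref{eq:stable}, the resulting wirings $\tau_0$ and $\tau_1$ have $(v,W)$ within $\eta n$ of those of $\sigma^-$ and $\sigma^+$, respectively.

On each component we may now follow either $\tau_0$ or $\tau_1$. Every such choice is a wiring, because an edge present in both uses the same stubs and so cannot be duplicated. Switching a component from $\tau_0$ to $\tau_1$ adds to $v$ a fixed integer vector with entries in $[-\Delta,\Delta]$. Group the components by this vector, and order each group.

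For $\theta=0,1/B,\dots,1$, form $\tau_\theta$ by switching the first $\lfloor\theta k\rfloor$ components of every group, where $k$ is the size of the group. Put $C_1=\Delta(2\Delta+1)^3$. Then $v(\tau_\theta)$ is within $C_1$ of $(1-\theta)v(\tau_0)+\theta v(\tau_1)$, and so within $3\eta n$ of $v$.

Consecutive wirings differ on at most $C_1$ stubs, so $W$ moves in steps of at most $\sqrt{\kappa nC_1}\le\eta n$. It starts at or below $W(\sigma)+2\eta n$ and ends at or above $W(\sigma)-2\eta n$. Some $\theta$ therefore has $|W(\tau_\theta)-W(\sigma)|\le2\eta n$.

\medskip\noindent\emph{Step 5: the list.} Run Steps 2--4 for every $t$ and $v$. For each $\tau_\theta$, list one completion for every $u$ allowed by Lemma \ref{lem:realize}. The total time is $C(\kappa,\eta)n^{O(1)}$.

Take any completion, with wiring $\sigma_0$ and counts $u$. By Steps 1--4, some $\tau_\theta$ has $O_0$, $O_1$, $s$ and $W$, and hence $m$, within $4\eta n$ of their values for $\sigma_0$. Since $o_{iz}\le\sqrt{\kappa n}\le\eta n$, it also admits counts $u'$ within $4\eta n$ of $u$. By \eqref{eq:p}, $|p-p'|\le4\kappa\eta$. Finally, write $\bar s=s/n$, $\bar m=m/n$, $\bar N=N/n^2$ and $\bar Q=Q/n^2$. Then
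\begin{equation}\label{eq:scaled}
\sqrt n\,h=\frac{\bar N\bar s-\bar m\bar Q}{\sqrt{\bar m\,(\bar N-\bar m/n)\,\bar Q\,(\bar N-\bar Q)}} .
\end{equation}
For large $n$, regularity bounds all four variables above, and all four factors under the root away from zero, by constants depending only on $\kappa$. The same bounds hold on the segment between the values for the two completions. Each variable changes by at most $8\eta$, so $\sqrt n\,|h-h'|\le C_2(\kappa)\eta$. Taking $\eta\le\varepsilon/\max\{4\kappa,C_2(\kappa)\}$ completes the proof.
\end{proof}

\end{document}
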